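\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\real{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\HR{\mathrm{HR}}
\def\BR{\mathrm{BR}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\der{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}\newtheorem{defi}{Definition}
\theoremstyle{plain}\newtheorem{theo}{Theorem}\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}\newtheorem{cor}{Corollary}

\begin{document}

\title{Extremal dependence under log-concave skewing: a comparison theorem and stationary skewed Brown--Resnick processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric max-stable models can be obtained by skewing the Gaussian process that generates a symmetric one. For the Brown--Resnick model we prove that every log-concave skewing strengthens extremal dependence in the supermodular order, for any number of sites and of latent variables. Among continuous selection probabilities, only the log-concave ones have this effect on every Gaussian law. The ordering fails for the extremal skew-$t$ model with finite degrees of freedom. We then spread skew-normal selection over a growing window in $\real^k$, using a stationary latent field whose cross-covariance with the generating process is bounded. If the latent covariance is $O(\|u\|^{-p})$ with $p>k$, the limit is a stationary max-stable process that lies between two Brown--Resnick processes, and is mixing whenever the unskewed process is. Suppose that the latent field is a linear filter of the generating process, with a spectral density and a positive covariance of exact order $\|u\|^{-p}$, $p>0$. Then skewness survives in the limit if and only if $p>k$.
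\end{abstract}

\section{Introduction}

Max-stable processes describe the limiting behaviour of pointwise maxima of independent random fields. With unit Fr\'echet margins, such a process can be written as
$$
U(s)=\max_{i\geq1}R_iZ_i(s),\qquad s\in\real^k,
$$
where the $R_i$ form a Poisson process on $(0,\infty)$ with intensity $r^{-2}\der r$, and the $Z_i$ are independent copies of a non-negative spectral process $Z$ with unit mean \citep{dehaan1984}. At sites $s_1,\ldots,s_d$ the distribution function is $\exp\{-V(x)\}$, with exponent function
$$
V(x)=\E\max_{j}\{Z(s_j)/x_j\},\qquad x\in(0,\infty)^d.
$$
Smaller values of $V$ correspond to stronger dependence. For two sites the extremal coefficient $\theta=V(1,1)$ runs from $1$, for complete dependence, to $2$, for independence.

The usual models are built from a Gaussian process $X$. A spectral process proportional to $\max(X,0)^\nu$ gives the extremal-$t$ model \citep{opitz2013}. One proportional to $e^X$ gives the Brown--Resnick model \citep{brown1977,kabluchko2009}, whose finite-dimensional laws are those of \citet{husler1989}. \citet{beranger2017} replaced $X$ by a skew-normal process in the first construction, and so obtained the extremal skew-$t$ process. The counterpart for $\nu\to\infty$ is a skewed H\"usler--Reiss law \citep{padoan2011}; see also \citet{beranger2019} and \citet{krupskii2026}. It was developed into the skewed Brown--Resnick process by \citet{zhong2025}.

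Two questions are raised by this work. The first is what skewing does to the strength of dependence. \citet{beranger2017} show angular densities in which the slant parameters appear to act in either direction, whereas the bivariate extremal coefficients plotted by \citet{zhong2025} show an increase in dependence. The closest general result known to us compares two H\"usler--Reiss laws with each other \citep{corradini2024}. Its proof uses the ordering of Gaussian vectors, which is not available after skewing.

The second question is whether skewing is compatible with stationarity and mixing. The process of \citet{beranger2017} is non-stationary, and they leave its ergodic properties open. Skew-normal fields have well-documented problems with both stationarity and ergodicity \citep{minozzo2012,genton2012}. Placing many latent variables on a grid gives approximate stationarity \citep{allard2007,rimstad2014}. Asymmetric mixing max-stable processes can be built in other ways, for instance as moving maxima or, on the line, from L\'evy processes \citep{engelke2015}, but this does not tell us what skew-normal selection produces.

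In this paper we answer both questions for the Brown--Resnick model. We show that a log-concave skewing always strengthens dependence, in every dimension and in the supermodular order, and that log-concavity cannot be weakened. More generally, the curvature of the logarithm of an exponent density yields global comparisons with H\"usler--Reiss laws. We then let a stationary latent field exert the selection throughout a window, and enlarge the window to $\real^k$. For latent covariances of power type, under the conditions given in Section~\ref{sec:stationary}, there is a sharp threshold. Short-range latent fields yield a new stationary process, whose mixing properties follow from the comparison theorem. Long-range latent fields return the unskewed process.

Section~\ref{sec:prelim} defines the models and the dependence order. Section~\ref{sec:order} contains the comparison theorem and its converse, and Section~\ref{sec:stationary} treats the stationary limits. A Discussion follows, and the proofs are collected in the Appendix.

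\section{Preliminary results on skewed models and dependence orders}\label{sec:prelim}

Throughout, $\Phi$ is the standard normal distribution function, and $\vee$ and $\wedge$ are componentwise maximum and minimum. We use repeatedly that
\begin{equation}\label{eq:mills}
-1<(\log\Phi)''<0,\qquad (\log\Phi)'''>0
\end{equation}
\citep{sampford1953}. Moreover $(\log\Phi)'''$ is bounded, and $(\log\Phi)''(y)\to0$ as $y\to+\infty$.

\subsection{Skewed H\"usler--Reiss laws and Brown--Resnick processes}

\begin{defi}\label{def:skew}
Let $\xi\sim\cN_n(0,I)$, let $h_1,\ldots,h_d\in\real^n$, and put $X_j=\ip{h_j}{\xi}$ and $\Gamma_{ij}=\|h_i-h_j\|^2$. Let $\pi:\real^n\to[0,\infty)$ satisfy $0<\E\pi(\xi)<\infty$ and $m_j=\E\{\pi(\xi)e^{X_j}\}<\infty$ for all $j$. We write $U^\pi$ for the max-stable vector with spectral vector
$$
Z^\pi_j=\pi(\xi)e^{X_j}/m_j,\qquad j=1,\ldots,d,
$$
and call $\pi$ the skewing function. For $\pi\equiv1$ the law is the H\"usler--Reiss law $\HR(\Gamma)$.
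\end{defi}

An equivalent spectral vector is $(e^{Y_j}/\E e^{Y_j})_j$, where $Y$ has the law of $X$ reweighted by $\pi(\xi)$. When $\pi\leq1$, we may regard $\pi$ as the probability that a realisation is selected. Adding constants to the $X_j$ changes nothing, so the definition covers every Gaussian vector. If $X(s)$ is a Gaussian process and one skewing function is used for all sites, we obtain a skewed Brown--Resnick process. The unskewed process with variogram $\Gamma$ is denoted by $\BR(\Gamma)$.

The choice $\pi=\Phi(\alpha^\top X+\tau)$ makes $Y$ extended skew-normal, with slant $\alpha$ and extension parameter $\tau$. A multivariate normal distribution function of an affine image of $\xi$ gives the unified skew-normal family \citep{arellano2006}. These functions are log-concave. So are the logistic and Laplace distribution functions of a linear form, and the indicator of any convex set.

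\subsection{The dependence order}

A function $f$ is supermodular if $f(x\vee y)+f(x\wedge y)\geq f(x)+f(y)$ for all $x,y$. Let $\cF$ be the class of continuous supermodular functions on $[0,\infty)^d$ that are positively homogeneous of order one. For continuous homogeneous $f$, the value $\E f(Z)$ is an integral against the angular measure. It therefore depends only on the max-stable law, and is continuous under weak convergence of that law.

\begin{defi}
Let $U'$ and $U$ be max-stable vectors with unit Fr\'echet margins and spectral vectors $Z'$ and $Z$. We write $U'\preceq U$ if $\E f(Z')\leq\E f(Z)$ for all $f\in\cF$. For processes we require this of all finite-dimensional distributions.
\end{defi}

Taking $f(z)=-\max_j z_j/x_j$ shows that $U'\preceq U$ implies $V\leq V'$. It also implies the supermodular order of the vectors themselves.

\begin{prop}\label{pro:sm}
If $U'\preceq U$, then $\E\varphi(U')\leq\E\varphi(U)$ for every bounded continuous supermodular function $\varphi$.

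Proof in Appendix~\ref{ap:sm}.
\end{prop}

Consequently $\Pr(U_j>x_j\text{ for all }j)\geq\Pr(U_j'>x_j\text{ for all }j)$. Also, an integrable aggregate loss $\sum_jl_j(U_j)$ with increasing $l_j$ is larger in the convex order than $\sum_jl_j(U_j')$ \citep[Ch.~3]{muller2002}.

\section{Ordering of extremal dependence under skewing}\label{sec:order}

Our first main result needs no smoothness of the skewing function and no condition on the Gaussian covariance.

\begin{theo}[Comparison theorem]\label{teo:comp}
In the setting of Definition~\ref{def:skew}:
\begin{enumerate}
\item If $\pi$ is log-concave, then $\HR(\Gamma)\preceq U^\pi$.
\item If $\pi$ is positive and log-convex, then $U^\pi\preceq\HR(\Gamma)$.
\item In either case, suppose that $h_1,\ldots,h_d$ are affinely independent and that the two exponent functions agree at one point of $(0,\infty)^d$. Then $U^\pi\sim\HR(\Gamma)$.
\end{enumerate}

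Proof in Appendix~\ref{ap:comp}.
\end{theo}

Two known inequalities are contained in part 1. For $d=2$ the bound on $V$ can be read as a bound on the power of a test between two exponential tilts, and in that form it is a special case of a theorem of \citet{gopi2022}. For general $d$, replace $h_j$ by $\varepsilon h_j$, take $1/x_j=1+\varepsilon a_j$, and let $\varepsilon\to0$. The first-order terms give
$$
\E\max_j(a_j+Y_j-\E Y_j)\leq\E\max_j(a_j+X_j),
$$
which is the convex order inequality of \citet{harge2004}. Theorem~\ref{teo:comp} is thus a multiplicative version of that inequality, in which centring is replaced by the site-dependent normalisation $m_j$.

The proof writes $Z^\pi$ as the terminal value of a Brownian martingale and shows that its instantaneous variogram never exceeds $\Gamma$. The use of Pr\'ekopa's theorem along the heat flow is familiar from \citet{hariya2014} and \citet{mikulincer2024}. The final comparison adapts the argument of \citet{elkaroui1998} for misspecified volatility. The connection between H\"usler--Reiss laws and option prices is also the subject of a recent preprint \citep{hrbs2027}.

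For the skew-normal model both parts of the theorem apply.

\begin{cor}\label{cor:sn}
Let $X\sim\cN_d(0,\Sigma)$ with $\Sigma$ non-singular, let $\pi=\Phi(\alpha^\top X+\tau)$, and put $\delta=\Sigma\alpha/(1+\alpha^\top\Sigma\alpha)^{1/2}$ and $\Gamma^-_{ij}=\Gamma_{ij}-(\delta_i-\delta_j)^2$. Then
$$
\HR(\Gamma)\preceq U^\pi\preceq\HR(\Gamma^-).
$$
The two bounds are the limits of $U^\pi$ as $\tau\to+\infty$ and $\tau\to-\infty$. Unless $\delta_1=\cdots=\delta_d$, the exponent function of $U^\pi$ is strictly below that of $\HR(\Gamma)$ throughout $(0,\infty)^d$.

Proof in Appendix~\ref{ap:cors}.
\end{cor}

This proves the pattern seen numerically by \citet{zhong2025}, and shows that it holds in all dimensions and for all signs of the slant parameters. The theorem also applies to models that were not constructed by skewing.

\begin{cor}\label{cor:density}
Suppose that, on the Gumbel scale, the exponent measure of a max-stable vector $U$ is concentrated on $\real^d$ and has density $\lambda$. Let $\lambda_\Gamma$ be the corresponding density of a non-degenerate law $\HR(\Gamma)$. If $\lambda/\lambda_\Gamma$ is log-concave, then $\HR(\Gamma)\preceq U$. If it is positive and log-convex, then $U\preceq\HR(\Gamma)$.

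Proof in Appendix~\ref{ap:cors}.
\end{cor}

The Hessian of $\log\lambda_\Gamma$ is constant. A pointwise bound on the Hessian of $\log\lambda$ therefore controls all joint exceedance probabilities, with no integration required.

The next result identifies the selection mechanisms that always strengthen dependence.

\begin{theo}[Characterisation]\label{teo:iff}
Let $d\geq2$ and let $\pi:\real^d\to[0,1]$ be continuous and not identically zero. For $X\sim\cN_d(\mu,\Sigma)$ with variogram $\Gamma$, let $U^\pi$ be obtained with the skewing function $\pi(X)$. The following are equivalent.
\begin{enumerate}
\item $\pi$ is log-concave.
\item $\HR(\Gamma)\preceq U^\pi$ for all $\mu$ and all non-singular $\Sigma$.
\item For all $\mu$ and all non-singular $\Sigma$, the exponent function of $(U_1^\pi,U_2^\pi)$ is nowhere larger than that of the unskewed pair.
\end{enumerate}

Proof in Appendix~\ref{ap:iff}.
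\end{theo}

The exponential form of the spectral process matters. Consider the extremal skew-$t$ model with any finite $\nu>0$, a standard bivariate normal $X$ with correlation in $(-1,1)$, and $\pi=\Phi\{a(X_1+X_2)\}$. By symmetry,
$$
2-\theta=\frac{\E\{\pi\,(X_1\wedge X_2)_+^\nu\}}{\E\{\pi\,(X_1)_+^\nu\}}.
$$
As $a\to-\infty$ the numerator tends to zero and the denominator has a positive limit, so $\theta\to2$. As $a\to+\infty$ the numerator tends to $\E(X_1\wedge X_2)_+^\nu$, and the denominator to a number smaller than $\E(X_1)_+^\nu$. Thus $\theta$ takes values on both sides of the extremal-$t$ coefficient, and part 1 of Theorem~\ref{teo:comp} has no analogue for finite $\nu$.

\section{Stationary skewed Brown--Resnick processes}\label{sec:stationary}

\subsection{Selection over a window}

Let $W$ and $L$ be centred, jointly Gaussian, mean-square continuous processes on $\real^k$, with $W(0)=0$. Assume that the law of $\{W(s+\cdot)-W(s),L(s+\cdot)\}$ does not depend on $s$. We call $L$ the latent field, and set
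$$
\Gamma(s)=\Var\,W(s),\qquad C(u)=\Cov\{L(0),L(u)\},\qquad c(u)=\Cov\{L(0),W(-u)\}.
$$
Then $\Cov\{L(u),W(s)\}=c(u-s)-c(u)$. The process $\BR(\Gamma)$ has spectral process $e^{X(s)}$ with $X(s)=W(s)-\Gamma(s)/2$, and it is stationary \citep{kabluchko2009}.

\begin{defi}\label{def:window}
For $\alpha,\tau\in\real$ and a bounded Borel set $\Lambda\subset\real^k$, let
$$
\pi_\Lambda=\exp\left(\int_\Lambda\log\Phi[\alpha\{L(u)+c(u)\}+\tau]\,\der u\right).
$$
We write $U_\Lambda$ for the max-stable process on $\real^k$ with spectral process $\pi_\Lambda e^{X(s)}/\E\{\pi_\Lambda e^{X(s)}\}$.
\end{defi}

If Lebesgue measure on $\Lambda$ is replaced by one unit atom we recover the skew-normal model, and finitely many atoms give a unified skew-normal model. The term $c(u)$ makes the selection act on the shape of the spectral function. For example, if $L(u)=W(u+e)-W(u)$, then $L(u)+c(u)$ equals $X(u+e)-X(u)$ up to a constant, so that each storm is weighted according to its local slopes.

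We write $\Lambda\to\real^k$ for any sequence of bounded windows that eventually contains every ball. Convergence of processes refers to finite-dimensional distributions.

\subsection{Short-range and long-range latent fields}

\begin{theo}[Short-range selection]\label{teo:short}
Suppose that $|C(u)|\leq K(1+\|u\|)^{-p}$ and $|c(u)|\leq K(1+\|u\|)^q$ for some $K$, with $q\geq0$ and $p>k+q$. Then, for all $\alpha$ and $\tau$, $U_\Lambda$ converges as $\Lambda\to\real^k$ to a stationary max-stable process $U$, which does not depend on the sequence of windows. It has the following properties.
\begin{enumerate}
\item With $\|C\|_1=\int|C(u)|\der u$,
$$
\BR(\Gamma)\preceq U\preceq\BR\left(\frac{\Gamma}{1+\alpha^2\|C\|_1}\right).
$$
The process $U$ is mixing if and only if $\Gamma(s)\to\infty$ as $\|s\|\to\infty$, and ergodic if and only if $\BR(\Gamma)$ is.
\item Suppose that $\alpha\neq0$, $C\geq0$, $C(0)>0$, and that $L(0)$ lies in the closed linear span of $W$. Then $U$ is not a Brown--Resnick process, for any variogram.
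\item Suppose that $\int\{c(u-s)-c(u)\}^3\der u\neq0$ for a given $s$. Then, for each $\tau$ and all sufficiently small $|\alpha|>0$, the pair $\{U(0),U(s)\}$ is not exchangeable.
\end{enumerate}

Proof in Appendix~\ref{ap:short}.
\end{theo}

\begin{theo}[Long-range selection]\label{teo:long}
Suppose that $c$ is bounded, that $L$ has a spectral density, and that
\begin{equation}\label{eq:power}
K^{-1}(1+\|u\|)^{-p}\leq C(u)\leq K(1+\|u\|)^{-p}
\end{equation}
for some $K$ and some $0<p\leq k$. Then, for all $\alpha$ and $\tau$, $U_\Lambda$ converges to $\BR(\Gamma)$ as $\Lambda\to\real^k$.

Proof in Appendix~\ref{ap:long}.
\end{theo}

The mechanism behind Theorem~\ref{teo:long} is known in statistical mechanics as entropic repulsion \citep{bolthausen1995}. A long-range field can meet all the constraints at once through a large shift of its mean. The shift is then removed by the normalisation to unit Fr\'echet margins.

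Together the two theorems give a dichotomy. Let $\alpha\neq0$, let $c$ be bounded, and let $L$ lie in the closed linear span of $W$, have a spectral density and satisfy \eqref{eq:power} for some $p>0$. Then the limit always exists and is stationary, and it is a Brown--Resnick process if and only if $p\leq k$. The conditions can be met for the variograms most used in practice.

\begin{cor}\label{cor:power}
Let $k\geq1$ and $\Gamma(s)=\|s\|^\gamma$ with $0<\gamma<2$.
\begin{enumerate}
\item For every $s\neq0$ there are a latent field and a slant $\alpha$ for which the limit $U$ is stationary and mixing, and $\{U(0),U(s)\}$ is not exchangeable.
\item If $\gamma<\min(p,k)$, there is a latent field with $C(u)=(1+\|u\|^2)^{-p/2}$ for which the limit is stationary and mixing for all $\alpha\neq0$ and $\tau$. It is a Brown--Resnick process if and only if $p\leq k$.
\end{enumerate}

Proof in Appendix~\ref{ap:power}.
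\end{cor}

\section{Discussion}

Relative to the Gaussian process that is skewed, log-concave skewing of a Brown--Resnick model acts in one direction only. The unskewed model gives an upper bound for the probability that some site is extreme, and a lower bound for the probability that all sites are. These statements compare models with the same underlying variogram, and do not concern two models fitted separately to data. Where skewing must be able to weaken dependence, it is necessary to use finite degrees of freedom or a skewing function that is not log-concave.

Non-stationarity is not an unavoidable consequence of skewing. Short-range selection applied uniformly in space gives stationary processes that can be both mixing and asymmetric. We have no closed form for their exponent functions, although Theorem~\ref{teo:short} bounds them by closed forms. Their use in inference remains to be studied. It also remains open to treat long-range latent covariances that change sign, and to find the slant parameters for which the extremal skew-$t$ and extremal-$t$ laws are ordered.

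\appendix
\section{Appendix: Proofs}

The letter $K$ denotes a finite positive constant that may change between occurrences.

\subsection{Proof of Proposition \ref{pro:sm}}\label{ap:sm}

Take $U$ and $U'$ independent, with exponent measures $\mu$ and $\mu'$. For $t\in[0,1]$, the vector $U_t=tU\vee(1-t)U'$ is the maximum of a Poisson process with intensity $t\mu+(1-t)\mu'$. For $\varepsilon>0$ put $\varphi_\varepsilon(x)=\varphi\{x\vee(\varepsilon,\ldots,\varepsilon)\}$. Then $\varphi_\varepsilon(U_t)$ depends only on the points outside $[0,\varepsilon]^d$, where both measures are finite. Differentiating the Poisson series term by term gives
$$
\frac{\der}{\der t}\E\varphi_\varepsilon(U_t)=\int\E\{\varphi_\varepsilon(U_t\vee y)-\varphi_\varepsilon(U_t)\}(\mu-\mu')(\der y)=\E f_t(Z)-\E f_t(Z'),
$$
where
$$
f_t(z)=\int_0^\infty\E\{\varphi_\varepsilon(U_t\vee rz)-\varphi_\varepsilon(U_t)\}\,r^{-2}\der r.
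$$
The expectation here is bounded, and vanishes for $r\leq\varepsilon/\max_jz_j$. Hence $f_t$ is finite, continuous and homogeneous of order one. It is supermodular, because supermodularity is preserved by increasing transformations of the coordinates and by mixing. So $f_t\in\cF$ and the derivative is non-negative. Integrate over $t$ and let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{teo:comp}}\label{ap:comp}

{\it Step 1: a martingale and its variogram.} Let $B$ be a standard Brownian motion in $\real^n$, with $B_1=\xi$. For $0<r<1$ let $\pi_r(x)=\E\pi(x+\sqrt r\,\xi)$. Since $0<\E\pi(\xi)<\infty$ and $r<1$, this function is finite, positive and smooth in $(r,x)$. Let $N_j(t)$ be the conditional expectation of $Z_j^\pi$ given $B$ up to time $t$. Then $N$ is a continuous, uniformly integrable martingale with $N(0)=(1,\ldots,1)$ and $N(1)=Z^\pi$. For $0<t<1$ and $r=1-t$, completing the square gives
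$$
N_j(t)=m_j^{-1}\exp\{\ip{h_j}{B_t}+r\|h_j\|^2/2\}\,\pi_r(B_t+rh_j).
$$
Therefore $\der N_j=N_j\ip{\sigma_j}{\der B}$, where
$$
\sigma_j=T_t(h_j),\qquad T_t(h)=h+\nabla\log\pi_r(B_t+rh).
$$
The same map $T_t$ serves for every $j$. Its Jacobian is the symmetric matrix $I+r\nabla^2\log\pi_r$. This matrix is non-negative definite, because $\log\pi_r(x)+\|x\|^2/(2r)$ is the logarithm of a Laplace transform and so is convex.

If $\pi$ is log-concave, then so is $\pi_r$ \citep{prekopa1973}, and the Jacobian lies between $0$ and $I$. If $\pi$ is log-convex, then so is $\pi_r$ by H\"older's inequality, and the Jacobian is at least $I$. The same bounds hold for the average of the Jacobian over the segment from $h_j$ to $h_i$. Hence
\begin{equation}\label{eq:contract}
\|\sigma_i-\sigma_j\|^2\leq\Gamma_{ij}\ \text{ in case 1},\qquad \|\sigma_i-\sigma_j\|^2\geq\Gamma_{ij}\ \text{ in case 2}.
\end{equation}

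{\it Step 2: interpolation.} Every $f\in\cF$ satisfies $|f(z)|\leq K\|z\|$. If $\eta$ has a smooth, compactly supported density on $\real^d$, then $z\mapsto\E f(z_1e^{\varepsilon\eta_1},\ldots,z_de^{\varepsilon\eta_d})$ belongs to $\cF$ and converges to $f$ as $\varepsilon\to0$, under a common linear bound. We may therefore assume that $f$ is smooth on $(0,\infty)^d$, and that each of its derivatives in $\log z$ is $O(\|z\|)$. Define
$$
F(r,z)=\E f\big(z_j\exp\{\sqrt r\,X_j-r\|h_j\|^2/2\},\ j=1,\ldots,d\big),\qquad 0\leq r\leq1.
$$
Then $F$ is continuous, $F(r,\cdot)\in\cF$ and $|F(r,z)|\leq K\|z\|$. On $(0,\infty)^d$ it solves
$$
\partial_rF=\tfrac12\sum_{i,j}\ip{h_i}{h_j}z_iz_j\partial_{ij}F.
$$
Put $D_{ij}=N_iN_j\,\partial_{ij}F\{1-t,N(t)\}$. Supermodularity gives $D_{ij}\geq0$ for $i\neq j$. Since $\partial_iF$ is homogeneous of order zero, the rows of the symmetric matrix $D$ sum to zero. By It\^o's formula, the drift of $F\{1-t,N(t)\}$ on $(0,1)$ is thus
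$$
\tfrac12\sum_{i,j}\big(\ip{\sigma_i}{\sigma_j}-\ip{h_i}{h_j}\big)D_{ij}
=\tfrac14\sum_{i\neq j}\big(\Gamma_{ij}-\|\sigma_i-\sigma_j\|^2\big)D_{ij}.
$$
By \eqref{eq:contract} this has constant sign. The process $F\{1-t,N(t)\}$ is continuous on $[0,1]$ and is dominated by the uniformly integrable martingale $K\sum_jN_j$. Localisation and monotone convergence therefore give
\begin{equation}\label{eq:identity}
\E f(Z^\pi)-\E f(Z^1)=\tfrac14\,\E\int_0^1\sum_{i\neq j}\big(\Gamma_{ij}-\|\sigma_i-\sigma_j\|^2\big)D_{ij}\,\der t,
\end{equation}
where $Z^1$ is the spectral vector for $\pi\equiv1$. Parts 1 and 2 follow.

{\it Step 3: equality.} Let the $h_j$ be affinely independent, and take $f(z)=-\max_jz_j/x_j$ at the point $x$ of agreement. For $r>0$, the function $-F(r,z)$ is the exponent function of the non-degenerate law $\HR(r\Gamma)$ at $(x_j/z_j)_j$. It is smooth, so \eqref{eq:identity} holds without smoothing $f$. Also, $-x_i\partial_iF$ is a non-singular Gaussian distribution function of the variables $\log(z_i/z_j)$, $j\neq i$. Hence $D_{ij}>0$ for all $i\neq j$. If the left side of \eqref{eq:identity} vanishes, then $\|\sigma_i-\sigma_j\|^2=\Gamma_{ij}$ almost everywhere, for all $i,j$. The right side then vanishes for every smooth $f$ as in Step 2. By approximation, the two exponent functions agree everywhere. \qed

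\subsection{Proofs of Corollaries \ref{cor:sn} and \ref{cor:density}}\label{ap:cors}

In Corollary~\ref{cor:sn}, the first bound is part 1 of Theorem~\ref{teo:comp}. For the second, note that $(\Sigma^{-1}+\alpha\alpha^\top)^{-1}=\Sigma-\delta\delta^\top$. The density of $Y$ is thus proportional to the $\cN_d(0,\Sigma-\delta\delta^\top)$ density times $\Phi(\alpha^\top y+\tau)\exp\{(\alpha^\top y)^2/2\}$. This factor is log-convex by \eqref{eq:mills}, and part 2 applies.

As $\tau\to+\infty$ we have $\pi\to1$. For the other limit, let $\bar\tau=\tau/(1+\alpha^\top\Sigma\alpha)^{1/2}$. Then $Y$ is distributed as $X^0+\delta X'$, where $X^0\sim\cN_d(0,\Sigma-\delta\delta^\top)$ is independent of a standard normal variable $X'$ conditioned to exceed $-\bar\tau$. As $\tau\to-\infty$, the variable $X'+\bar\tau$ tends to zero and its exponential moments tend to one. The constant shift cancels in the normalisation, so the limit is $\HR(\Gamma^-)$. Finally,
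$$
\E(Z^\pi_iZ^\pi_j)^{1/2}=e^{-\Gamma_{ij}/8}\,\frac{\Phi\{\bar\tau+(\delta_i+\delta_j)/2\}}{\{\Phi(\bar\tau+\delta_i)\Phi(\bar\tau+\delta_j)\}^{1/2}}.
$$
When $\delta_i\neq\delta_j$ this exceeds the value $e^{-\Gamma_{ij}/8}$ of $\HR(\Gamma)$. Strictness then follows from part 3.

In Corollary~\ref{cor:density}, $\lambda(y_1+t,\ldots,y_d+t)=e^{-t}\lambda(y)$. With the marginal normalisation, this shows that $\lambda(0,\cdot)$ is a probability density on $\real^{d-1}$. If $(Y_2,\ldots,Y_d)$ has this density and $Y_1=0$, then $e^Y$ is a spectral vector of $U$. Likewise, $\lambda_\Gamma(0,\cdot)$ is a Gaussian density with variogram $\Gamma$. Apply Theorem~\ref{teo:comp} with the skewing function $\lambda(0,\cdot)/\lambda_\Gamma(0,\cdot)$. \qed

\subsection{Proof of Theorem \ref{teo:iff}}\label{ap:iff}

Statement 1 implies 2 by Theorem~\ref{teo:comp}, and 2 clearly implies 3. Assume 3. Since the spectral components have unit mean, $\E(Z_1^\pi\wedge tZ_2^\pi)\geq\E(Z_1^1\wedge tZ_2^1)$ for all $t>0$. The identity $4(z_1z_2)^{1/2}=\int_0^\infty(z_1\wedge tz_2)t^{-3/2}\der t$ then gives $\E(Z_1^\pi Z_2^\pi)^{1/2}\geq e^{-\Gamma_{12}/8}$.

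Let $\pi_\Sigma>0$ be the convolution of $\pi$ with $\cN_d(0,\Sigma)$. We have
$$
\E\{\pi(X)e^{a^\top X}\}=\exp(a^\top\mu+a^\top\Sigma a/2)\,\pi_\Sigma(\mu+\Sigma a).
$$
Use this with $a=e_1$, $e_2$ and $(e_1+e_2)/2$, where $e_1,e_2$ are coordinate vectors. As $\mu$ is arbitrary, we obtain
\begin{equation}\label{eq:mid}
\pi_\Sigma(y)^2\geq\pi_\Sigma(y-v)\,\pi_\Sigma(y+v),\qquad y\in\real^d,\quad v=\Sigma(e_2-e_1)/2.
\end{equation}
Given $w\in\real^d$ with $w_2>w_1$, choose a positive definite $\Sigma_0$ with $\Sigma_0(e_2-e_1)=2w$, and take $\Sigma=\Sigma_0/n$. By \eqref{eq:mid}, the sequence $i\mapsto\log\pi_\Sigma(y+iw/n)$ is concave. So \eqref{eq:mid} also holds with $w$ in place of $v$. Letting $n\to\infty$ gives $\pi(y)^2\geq\pi(y-w)\pi(y+w)$. This extends to all $w$ by symmetry and continuity, and a continuous function with this property is log-concave. \qed

\subsection{Proof of Theorem \ref{teo:short}}\label{ap:short}

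Write $W(s)=\xi(h_s)$ and $L(u)=\xi(\ell_u)$, where $\xi$ is an isonormal Gaussian process on a separable Hilbert space $\cH$. Let $\psi(y)=-\log\Phi(\alpha y+\tau)$, so that $0\leq\psi''\leq\alpha^2$. Write $\psi'_u,\psi''_u,\psi'''_u$ for its derivatives at $L(u)+c(u)$. For $h\in\cH$ put
$$
g_h(u)=\ip{h}{\ell_u},\qquad S_h=\int_\Lambda\psi'_u\,g_h(u)\,\der u.
$$
For compactly supported $b$ we have $\|\int b(u)\ell_u\der u\|^2=\int b\,(C*b)\leq\|C\|_1\|b\|_2^2$. By duality,
\begin{equation}\label{eq:bessel}
\|g_h\|_2^2\leq\|C\|_1\|h\|^2.
\end{equation}
Let $P_\Lambda$ be the probability measure with density proportional to $\pi_\Lambda$. Under $P_\Lambda$, the process $e^{W(s)}$ divided by its mean is a spectral process of $U_\Lambda$.

For fixed $\Lambda$ we can reduce to finite dimensions as follows. Project the $\ell_u$ on increasing finite-dimensional subspaces that have dense union and contain the finitely many vectors $h$ under consideration. The projections converge uniformly in $u\in\Lambda$. Hence the corresponding versions of $\pi_\Lambda$, $\psi_u'$, $\psi_u''$ and $S_h$ converge in all moments.

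Let $P$ be $P_\Lambda$ or an exponential tilt of it by some $\xi(h')$. Let $\varphi$ be $\psi'_u$, $\psi_u''$, some $S_{h''}$ or a polynomial in some $\xi(h'')$. The inequality of \citet{brascamp1976} for log-concave perturbations of the standard Gaussian law, and integration by parts, give under $P$
\begin{equation}\label{eq:basic}
\Var\,\varphi\leq\E\|\nabla\varphi\|^2,\qquad \E\ip{\nabla\varphi}{h}=\Cov\{\varphi,\xi(h)+S_h\}.
\end{equation}
Under $P_\Lambda$ itself we also have $\E\{\xi(h)+S_h\}=0$. The first relation in \eqref{eq:basic}, applied to all tilts, yields
\begin{equation}\label{eq:subg}
\Var\,\xi(h)\leq\|h\|^2,\qquad \E\exp\{\xi(h)-\E\xi(h)\}\leq e^{\|h\|^2/2}.
\end{equation}
Take $\varphi=\xi(h)$ and $\varphi=S_h$ in the second relation and subtract. This yields
\begin{equation}\label{eq:var}
\Var\,\xi(h)=\|h\|^2-\int_\Lambda g_h(u)^2\,\E\psi''_u\,\der u+\Var\,S_h.
\end{equation}
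Adding instead gives $\Var\{\xi(h)+S_h\}\leq(1+\alpha^2\|C\|_1)\|h\|^2$. Since $\Cov\{\xi(h),\xi(h)+S_h\}=\|h\|^2$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:lower}
\Var\,\xi(h)\geq\|h\|^2/(1+\alpha^2\|C\|_1).
\end{equation}
Relations \eqref{eq:basic}--\eqref{eq:var} do not require $C$ to be integrable.

Let $\cH_0$ be the sum of the linear span of the $\ell_u$ and its orthogonal complement. It is dense in $\cH$, and $g_h(u)=O\{(1+\|u\|)^{-p}\}$ for each $h\in\cH_0$.

\begin{lem}\label{lem:limit}
For any finite collection of vectors $h\in\cH_0$, the joint law of the $\xi(h)$ under $P_\Lambda$ converges in quadratic Wasserstein distance as $\Lambda\to\real^k$. For fixed $u$ and $\tau$, the mean of $L(u)$ under $P_\Lambda$ is bounded uniformly in $\Lambda$ and in $|\alpha|\leq1$.
\end{lem}

\begin{proof}
We couple Langevin dynamics, as \citet{funaki1997} do for convex potentials, and localise with slowly varying cut-offs in the manner of \citet{sjostrand1995}.

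{\it The coupling.} Let $\eta_t$ be a centred Gaussian process with $\E\{\eta_t(h)\eta_{t'}(h')\}=e^{-|t-t'|}\ip{h}{h'}$. Let $b^\Lambda_t\in L^2(\Lambda)$, extended by zero, solve the random Lipschitz differential equation
\begin{equation}\label{eq:ode}
\dot b^\Lambda_t(u)=-b^\Lambda_t(u)-1_\Lambda(u)\,\psi'\{\eta_t(\ell_u)+c(u)+(C*b^\Lambda_t)(u)\},\qquad b^\Lambda_0=0.
\end{equation}
We claim that, as $t\to\infty$, the variables $\eta_t(h)+\int b_t^\Lambda g_h$ converge jointly in law to the $\xi(h)$ under $P_\Lambda$.

After finite-dimensional projection, $x_t=\eta_t+\int b_t^\Lambda(u)\ell_u\der u$ solves $\der x=-(x-\nabla\log\pi_\Lambda)\der t+\sqrt2\,\der B$. It starts from the standard Gaussian law, and $P_\Lambda$ is invariant. By log-concavity, the distance between two solutions with the same noise decreases at least at rate $e^{-t}$. The squared Wasserstein distance of a law from the standard Gaussian is at most twice its relative entropy \citep{talagrand1996}. As $\pi_\Lambda\leq1$, the law of $x_t$ is within $e^{-t}\{2\log(1/\E\pi_\Lambda)\}^{1/2}$ of $P_\Lambda$. This bound is uniform along the projections. For fixed $t$, the projected solutions converge to that of \eqref{eq:ode} by Gronwall's inequality. The claim follows.

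{\it A local estimate.} Put $\kappa=\max(1,\alpha^2)$, and consider a random path with
\begin{equation}\label{eq:linear}
\dot b_t=-b_t-a_t\,(C*b_t)+\rho_t,\qquad b_0=0,\qquad 0\leq a_t(u)\leq\kappa.
\end{equation}
For $0<\varepsilon\leq k^{-1/2}$ and $z\in\real^k$ define
$$
w_z(u)=\min\{1,(2-\varepsilon\|u-z\|)_+\},\qquad [b](z)=\sup_t\big(\E\|w_zb_t\|_2^2\big)^{1/2}.
$$
Then $y=w_zb$ satisfies
$$
\dot y=-y-a\,(C*y)+\tilde\rho,\qquad \tilde\rho=w_z\rho+a\{C*(w_zb)-w_z(C*b)\}.
$$
Convolution by $C$ is a non-negative definite operator. Hence $|y|_*^2=\int y(y+\kappa\,C*y)$ defines a Hilbert norm, with $\|y\|_2^2\leq|y|_*^2\leq(1+\kappa\|C\|_1)\|y\|_2^2$. For real $y,v$ and $0\leq a\leq\kappa$ we have $-av(y+\kappa v)\leq y^2/4$. Taking $v=C*y$ gives
$$
\tfrac12\tfrac{\der}{\der t}|y|_*^2\leq-\tfrac34|y|_*^2+|y|_*|\tilde\rho|_*,
\qquad\text{so that}\qquad
|y_t|_*\leq\int_0^te^{-3(t-t')/4}|\tilde\rho_{t'}|_*\der t'.
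$$
Moreover,
$$
\|C*(w_zb)-w_z(C*b)\|_2\leq\int|C(v)|\,\|(w_z-w_{z-v})b\|_2\,\der v.
$$
Cover the ball of radius $2$ by unit balls with centres $o_1,\ldots,o_J$ of norm at most $2$. Then
$$
|w_z-w_{z-v}|\leq\min(1,\varepsilon\|v\|)\sum_i\big(w_{z+o_i/\varepsilon}+w_{z-v+o_i/\varepsilon}\big).
$$
With $A=\frac43(1+\kappa\|C\|_1)^{1/2}$, Minkowski's inequality now gives
\begin{equation}\label{eq:local}
[b]\leq A[\rho]+M[b],
\end{equation}
where $M$ is the positive linear operator
$$
(Me)(z)=A\kappa\int|C(v)|\min(1,\varepsilon\|v\|)\sum_i\{e(z+o_i/\varepsilon)+e(z-v+o_i/\varepsilon)\}\,\der v.
$$
For the norm $\|e\|_{(q)}=\sup_z|e(z)|(1+\varepsilon\|z\|)^{-q}$, the operator norm of $M$ is at most
$$
2JA\kappa\int|C(v)|\min(1,\varepsilon\|v\|)(3+\|v\|)^q\,\der v.
$$
Because $p>k+q$, we can fix $\varepsilon$ so that this is at most $1/2$.

{\it Conclusion.} By the mean value theorem, $b^\Lambda$ satisfies \eqref{eq:linear} with $\rho_t(u)=-1_\Lambda(u)\psi'\{\eta_t(\ell_u)+c(u)\}$. Since $\psi'$ is Lipschitz, $\|[\rho]\|_{(q)}\leq K$. Apply \eqref{eq:local} first on a finite time interval, where $[b^\Lambda]$ is bounded by Gronwall's inequality, and then let the interval grow. We obtain
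\begin{equation}\label{eq:apriori}
\|[b^\Lambda]\|_{(q)}\leq2AK
\end{equation}
for all $\Lambda$. One constant serves for all $|\alpha|\leq1$.

Next let $\Lambda_n\to\real^k$ and $\Lambda_n'\to\real^k$. The difference $b^n=b^{\Lambda_n}-b^{\Lambda'_n}$ satisfies \eqref{eq:linear} with a source $\rho$ that vanishes on $\Lambda_n\cap\Lambda_n'$. For each $z$, therefore, $[\rho](z)=0$ when $n$ is large. Let $e=\limsup_n[b^n]$. By \eqref{eq:local}, \eqref{eq:apriori} and Fatou's lemma, $e\leq Me$ and $\|e\|_{(q)}<\infty$. Hence $e=0$.

For $h\in\cH_0$, splitting $\real^k$ into unit cubes shows that
$$
\sup_t\Big\{\E\Big(\int b_t\,g_h\Big)^2\Big\}^{1/2}\leq K\sum_{z\in\mathbb Z^k}(1+\|z\|)^{-p}\,[b](z).
$$
For $b=b^n$ the right side tends to zero by dominated convergence. By the coupling, the laws in question are Cauchy in Wasserstein distance. For $b=b^\Lambda$ and $h=\ell_u$, the same bound and \eqref{eq:apriori} give the statement about means.
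\end{proof}

{\it Convergence.} Since $\cH_0$ is dense, Lemma~\ref{lem:limit} and the variance bound in \eqref{eq:subg} show that the centred variables $\xi(h)-\E\xi(h)$ under $P_\Lambda$ converge jointly in law for all $h\in\cH$. The limit $\tilde\xi$ is linear in $h$ and satisfies \eqref{eq:subg}. The exponential bound in \eqref{eq:subg} gives uniform integrability. Hence $U_\Lambda$ converges to the max-stable process $U$ with spectral process
$$
Z(s)=e^{\tilde\xi(h_s)}/\E e^{\tilde\xi(h_s)}.
$$

{\it Stationarity.} Tilt the Gaussian law by $e^{X(s)}$. By the Cameron--Martin formula, this replaces $L(u)+c(u)$ by $L(u)+c(u-s)$, and $X(s+s')-X(s)$ by $W(s+s')-W(s)-\Gamma(s')/2$. By the assumed shift invariance, for every continuous homogeneous $f$,
$$
\E\big\{\pi_\Lambda f(e^{X(s+s_1)},\ldots,e^{X(s+s_d)})\big\}=\E\big\{\pi_{\Lambda-s}f(e^{X(s_1)},\ldots,e^{X(s_d)})\big\}.
$$
This applies to the normalising constants as well, so $U_\Lambda(s+\cdot)$ has the law of $U_{\Lambda-s}$. As $\Lambda-s\to\real^k$, the limit is stationary.

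{\it Part 1.} After finite-dimensional projection, \eqref{eq:bessel} shows that the Hessian of $-\log\pi_\Lambda$ lies between $0$ and $aI$, where $a=\alpha^2\|C\|_1$. Thus $P_\Lambda$ is a log-concave reweighting of $\cN(0,I)$ and a log-convex reweighting of $\cN\{0,I/(1+a)\}$. Theorem~\ref{teo:comp} gives both bounds, and they pass to the limits. In particular, the extremal coefficient of $\{U(0),U(s)\}$ satisfies
$$
2\Phi\big[\{\Gamma(s)/(1+a)\}^{1/2}/2\big]\leq\theta(s)\leq2\Phi\{\Gamma(s)^{1/2}/2\},
$$
and $U$ is continuous in probability. Such a stationary max-stable process is mixing if and only if $\theta(s)\to2$ as $\|s\|\to\infty$. It is ergodic if and only if the averages of $\theta$ over large cubes tend to $2$ \citep{kabluchko2010,wang2013,dombry2017}. By the bounds, the first condition means that $\Gamma(s)\to\infty$. The second means that every sublevel set of $\Gamma$ has density zero, for $U$ and $\BR(\Gamma)$ alike.

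{\it Part 2.} Suppose that $U$ is a Brown--Resnick process. A spectral process with $Z(0)=1$ is unique in law, so the $\tilde\xi(h_s)$ are jointly Gaussian. Every $\ell_u$ lies in the closed span of the $h_s$. Hence the limiting laws of $L$ in Lemma~\ref{lem:limit} are Gaussian.

Under $P_\Lambda$, put $x=L(0)-\E L(0)$, and apply \eqref{eq:basic} with $\varphi=x^2$ and $h=\ell_0$. This gives
$$
0=\E x^3+\int_\Lambda\Cov(x^2,\psi'_u)\,C(u)\,\der u.
$$
By \eqref{eq:basic} and \eqref{eq:subg}, the covariances are bounded uniformly in $u$ and $\Lambda$, and each of them converges. In the Gaussian limit $\E x^3=0$, and Gaussian integration by parts gives
$$
0=\int\Cov\{L(0),L(u)\}^2\;\E\psi'''_u\;C(u)\,\der u.
$$
By \eqref{eq:mills}, $\psi'''$ has a strict constant sign. The other two factors are non-negative, and by \eqref{eq:subg} and \eqref{eq:lower} they are positive near $u=0$. This is a contradiction.

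{\it Part 3.} Let $h=h_s$ and $g=g_h=c(\cdot-s)-c$. The function $g$ is bounded and square integrable. If the pair is exchangeable, then $r\mapsto\log\E\{Z(0)^{1-r}Z(s)^r\}$ is symmetric about $1/2$. Its second derivatives at $0$ and $1$ then agree. The second derivative is the limit of $v_\Lambda(r)=\Var_r\,\xi(h)$, where the subscript refers to $P_\Lambda$ tilted by $e^{r\xi(h)}$.

The following estimates hold as $\alpha\to0$, uniformly in $\Lambda$, $u$ and $r\in[0,1]$. By \eqref{eq:basic},
$$
\Var_rS_h\leq\alpha^4\|C\|_1\|g\|_2^2,\qquad \Var_r\psi''_u=O(\alpha^6).
$$
Using \eqref{eq:basic} again,
$$
\frac{\der}{\der r}\E_r\psi''_u=\Cov_r\{\psi''_u,\xi(h)\}=g(u)\,\E_r\psi'''_u-\Cov_r(\psi_u'',S_h)=g(u)\,\E_r\psi'''_u+O(|\alpha|^5).
$$
So \eqref{eq:var} gives
$$
v_\Lambda(1)-v_\Lambda(0)=\alpha^3\int_\Lambda g(u)^3\int_0^1\E_r(\log\Phi)'''[\alpha\{L(u)+c(u)\}+\tau]\,\der r\,\der u+O(\alpha^4).
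$$
By \eqref{eq:subg}, the tilt changes the mean of $L(u)$ by at most $\|h\|\|\ell_0\|$. By Lemma~\ref{lem:limit}, $\E_r|L(u)|$ is then bounded for each $u$, uniformly in $\Lambda$, $r$ and $|\alpha|\leq1$. Dominated convergence yields
$$
\lim_{\Lambda\to\real^k}\{v_\Lambda(1)-v_\Lambda(0)\}=\alpha^3(\log\Phi)'''(\tau)\int g(u)^3\,\der u+o(|\alpha|^3).
$$
This is non-zero for all small $|\alpha|>0$. \qed

\subsection{Proof of Theorem \ref{teo:long}}\label{ap:long}

We keep the notation of Appendix~\ref{ap:short}. The case $\alpha=0$ is trivial, and after changing the sign of $L$ we may assume that $\alpha>0$. Then $-\psi'$ is positive and decreasing. Under $P_\Lambda$ put $m(u)=\E L(u)$ and $\beta(u)=-1_\Lambda(u)\E\psi'_u\geq0$. The identity $\E\{\xi(h)+S_h\}=0$ with $h=\ell_u$ reads
$$
m=C*\beta\geq0.
$$
We have $\Var\,L(u)\leq C(0)$, and $c$ is bounded. By Chebyshev's inequality, for each $R$ there is therefore a number $\beta_R>0$, independent of $\Lambda$, such that
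\begin{equation}\label{eq:force}
u\in\Lambda\ \text{ and }\ m(u)\leq R\quad\Longrightarrow\quad\beta(u)\geq\beta_R.
\end{equation}

{\it Step 1: $m(u)\to\infty$ for each $u$.} By \eqref{eq:power}, $m(u)$ is at least a positive multiple of $m(0)$, with a factor that depends only on $u$. Suppose, then, that $m(0)$ stays bounded along a sequence $\Lambda\to\real^k$. Let $O_j$ be the centred ball of radius $2^j$, and put $a_j=2^{-jp}\int_{O_j}\beta$ for $j\geq1$. Summing a geometric series gives
\begin{equation}\label{eq:sum}
\sum_{j\geq1}a_j\leq K\int(1+\|v\|)^{-p}\beta(v)\,\der v\leq Km(0)\leq K.
\end{equation}
For $u\in O_{j-1}$ and $v\notin O_j$ we have $C(u-v)\leq KC(v)$. For $v\in O_j$, the average of $C(u-v)$ over $u\in O_{j-1}$ is at most $Kj2^{-jp}$, because $p\leq k$. So the average of $m$ over $O_{j-1}$ is at most $K_0(1+ja_j)$, with $K_0$ independent of $j$ and $\Lambda$.

Suppose that $O_j\subset\Lambda$ and $ja_j\leq1$. Then $m\leq4K_0$ on at least half of $O_{j-1}$. By \eqref{eq:force}, $a_j\geq K^{-1}2^{j(k-p)}\geq K^{-1}$. Thus $a_j\geq\min(K^{-1},j^{-1})$ whenever $O_j\subset\Lambda$. For large windows this contradicts \eqref{eq:sum}.

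{\it Step 2: the limit is Gaussian.} Let $h$ be such that $g_h\in L^2(\real^k)$, and fix $r\in\real$. Tilting $P_\Lambda$ by $e^{r\xi(h)}$ changes the mean of $L(u)$ by at most $|r|\|h\|\|\ell_0\|$, and its variance remains at most $C(0)$. By Step 1, $L(u)\to+\infty$ in probability under the tilted law, so $\E_r\psi''_u\to0$. By \eqref{eq:subg} and \eqref{eq:var},
$$
\|h\|^2-\int g_h(u)^2\,\E_r\psi_u''\,\der u\leq\Var_r\,\xi(h)\leq\|h\|^2.
$$
Hence $\Var_r\,\xi(h)\to\|h\|^2$ by dominated convergence. Integrating twice in $r$ shows that the cumulant generating function of $\xi(h)-\E\xi(h)$ under $P_\Lambda$ tends to $r^2\|h\|^2/2$.

Such vectors $h$ are dense in $\cH$. Indeed, $g_h=0$ when $h$ is orthogonal to all the $\ell_u$. If $h$ lies in their closed span, restrict its spectral representation to the frequencies at which the spectral density of $L$ is at most $n$. The resulting vectors converge to $h$, and have square-integrable $g_h$ by Plancherel's theorem.

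By \eqref{eq:subg}, $\xi(h)-\E\xi(h)$ therefore converges to $\cN(0,\|h\|^2)$ for every $h\in\cH$. The Cram\'er--Wold device and uniform integrability give $U_\Lambda\to\BR(\Gamma)$. \qed

\subsection{Proof of Corollary \ref{cor:power}}\label{ap:power}

Write $W(s)=\int(e^{i\omega^\top s}-1)f_W(\omega)^{1/2}\mathcal M(\der\omega)$, where $\mathcal M$ is Hermitian Gaussian white noise and $f_W$ is a multiple of $\|\omega\|^{-k-\gamma}$. For Hermitian $a\in L^2$, the field $L(u)=\int e^{i\omega^\top u}a(\omega)\mathcal M(\der\omega)$ is a latent field with spectral density $|a|^2$. It lies in the closed linear span of $W$, since $f_W>0$, and
$$
c(u)=\int(e^{i\omega^\top u}-1)\,a(\omega)f_W(\omega)^{1/2}\,\der\omega.
$$

For part 1, let $a$ be smooth, with compact support away from the origin. Then $C$ decays faster than any power. Up to an additive constant, $c$ can be any real function whose Fourier transform is smooth with compact support away from the origin. These functions are dense in $L^3(\real^k)$. The functional $c\mapsto\int\{c(u-s)-c(u)\}^3\der u$ is continuous on $L^3$. At $2\cdot1_O+1_{O+s}$, for a small ball $O$, it equals $-6$ times the volume of $O$. So it is non-zero for some admissible $a$, and Theorem~\ref{teo:short} applies with $q=0$.

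For part 2, let $a$ be the square root of the spectral density of $(1+\|u\|^2)^{-p/2}$. That density is a multiple of $\|\omega\|^{(p-k)/2}\mathcal K_{(k-p)/2}(\|\omega\|)$, where $\mathcal K$ is the modified Bessel function of the second kind. It decays exponentially at infinity. At the origin it is of order $\|\omega\|^{\min(p-k,0)}$, with a logarithmic factor when $p=k$. Hence $af_W^{1/2}$ is integrable when $\gamma<\min(p,k)$, and $c$ is bounded. Apply Theorem~\ref{teo:short} if $p>k$, and Theorem~\ref{teo:long} if $p\leq k$. \qed

\end{document}
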